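# The Recoverable Region in Bayesian Reconstruction of Poisson Line and Curve Mosaics

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-colored image whose boundaries form a Poisson process of lines, or of algebraic curves from a linear family, is observed in Gaussian noise at Poisson sites. When the boundary intensity $\lambda$ is large and the sampling intensity is of order $\lambda\log\lambda$, the mutual information is shown to be given by a minimum cut problem in the window. For all but countably many sampling rates, the optimal reconstruction is asymptotically exact on the minimizing set and no better than a guess outside it. For lines in a centrally symmetric convex window, this set is empty until the normalized rate reaches the Cheeger constant of the window, and then jumps to the Cheeger set. For lines, a polynomial-time reconstruction is given at sampling intensity $\lambda^{3/2}\log^4\lambda$, while low-degree polynomials are shown to be unable to detect a boundary at intensity $\lambda^{3/2-\epsilon}$.

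## 1 Introduction

Arak and Surgailis [1] constructed isotropic Markov random fields whose samples are polygonal segmentations of a planar window. These were soon adopted as priors for images. Clifford and Middleton [2], Borkar and Mitter [3], and Kluszczyński, van Lieshout and Schreiber [4] designed Monte Carlo methods for reconstruction under such priors, and [3] also proposed priors with curved boundaries. The first application in [3] is to an image observed at finitely many points in Gaussian noise. These works leave open how many observations are needed, which part of the image they determine, and whether that part can be found in reasonable time.

We take up these questions for two-colored fields whose boundaries cross but do not turn. With straight boundaries this is Switzer's mosaic [5], the Arak–Surgailis field of corner weight zero. It has order $\lambda^2$ cells. We show that reconstruction begins abruptly at order $\lambda\log\lambda$ observations, when almost every cell is still unobserved. Although the prior and the sampling are homogeneous, the reconstructed region has a sharp boundary of its own. In a square it jumps from nothing to about 94 percent of the window, namely the square with its corners rounded off. We also obtain a variational description of this region for curved boundaries. For lines, we locate the threshold of low-degree boundary detection at the much larger intensity $\lambda^{3/2+o(1)}$.

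Classical boundary estimation [6] concerns images of fixed complexity and increasingly dense data. Closer to our result are the all-or-nothing transitions of Reeves, Xu and Zadik [7] and Niles-Weed and Zadik [8]. There the whole signal becomes recoverable once the capacity of the observations matches its entropy. Here recovery in general begins earlier, and only in part of the window. Sharp thresholds are also known for labels on Euclidean random graphs [9], where a local test determines the threshold. El Alaoui and Montanari [10] showed that fixed local models on amenable graphs, with a little side information, have no gap between statistical and computational performance. Our sparse sampling regime is outside that setting.

Several ideas in the proof are borrowed. We build the system one observation and one curve at a time, as in the cavity method [11], [12]. We control correlations by a form of Montanari's pinning argument [13], using a second derivative of entropy of the kind studied in [14]. We pass from information to estimation error as in the area theorem [15]. The geometric estimate is an $L^2$ overlap argument in the manner of Córdoba [16].

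Section 2 defines the model and states the main theorems. Section 3 studies the posterior near a short segment, and Section 4 identifies the recoverable region. Section 5 treats computation. Section 6 allows rare corners.

## 2 Preliminaries

Let $T\subset\mathbb R^2$ be bounded, open and convex, and write $|A|$ for area. Let $V$ be a linear space of real polynomials on $\mathbb R^2$ that contains the affine functions. Let $D+1$ be its dimension and $d$ the largest degree in it. Fix a Euclidean norm on $V$, with unit sphere $S$. The irreducible $f\in S$ of degree $d$ form an open set $S_0$. We refer to $f$ and to its zero set $Z_f$ as a curve.

Let $\mu$ be a finite measure on $S$ that is carried by $S_0$ and has a bounded density with respect to surface measure. Let $\Pi$ be a Poisson process of intensity $\lambda\mu$ and $\varepsilon_0$ an independent fair sign. The image is
$$\omega(x)=\varepsilon_0\prod_{f\in\Pi}\operatorname{sgn}f(x).$$

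**Example 2.1 (lines).** Let $V$ be the affine functions, so $D=2$. Put $u_\alpha=(\cos\alpha,\sin\alpha)$ for $0\le\alpha<\pi$, and let $\mu=dp\,d\alpha$ on the lines $\{x\cdot u_\alpha=p\}$ that meet $T$. The lines meeting a convex $K\subset T$ have measure $\operatorname{per}K$, its perimeter. Here $\omega$ is the two-color field of [1], [3] with corner weight $0$ and crossing weight $1$ on the window $\lambda T$, rescaled to $T$.

**Example 2.2 (circles).** Let $V$ be spanned by $1,x_1,x_2,x_1^2+x_2^2$, so $D=3$. Take the circles meeting $T$, with uniform centers and with radii having a bounded density on a compact subinterval of $(0,\infty)$. The curves are complete, unlike the trimmed arcs in [3].

Let $X$ be an independent Poisson process of *sites* in $T$, of intensity $n$. We observe $X$ and
$$Y_x=\omega(x)+\sigma G_x,\qquad x\in X,$$
where the $G_x$ are independent standard normals and $\sigma>0$ is fixed. Denote the data by $\mathcal D$ and set
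$$m(x)=\mathbb E[\omega(x)\mid\mathcal D],\qquad \mathcal I(n,\lambda)=I(\omega;Y\mid X).$$
The best estimate of $\omega(x)$ errs with probability $\mathbb E(1-|m(x)|)/2$.

Let $\varphi(u)$ be the mutual information between a sign of mean $u$ and one noisy observation of it, and let $I_0=\varphi(0)$. The function $\varphi$ is continuous, even and strictly concave, with $\varphi(\pm1)=0$. In particular $\varphi(u)\ge I_0(1-|u|)$.

For Borel $A\subset T$, let $[A]$ be the set of curves that meet $A$ in positive length. Define the concave function
$$\Phi(\kappa)=\inf_{A\subset T}\big\{(D-1)\,\mu[A]+\kappa\,|T\setminus A|\big\}.\tag{2.1}$$
The first term pays for describing the curves that meet $A$. The second pays for the observations outside $A$, one at a time.

**Theorem 2.1.** *Let $\lambda\to\infty$ and $nI_0/(\lambda\log\lambda)\to\kappa\in(0,\infty)$.*

*(a) $\mathcal I(n,\lambda)/(\lambda\log\lambda)\to\Phi(\kappa)$.*

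*(b) If $\Phi$ is differentiable at $\kappa$, then (2.1) has a minimizer $A_\kappa$, unique up to null sets, and*
$$\mathbb E\int_T\big|\,|m(x)|-1_{A_\kappa}(x)\big|\,dx\to0 .$$

Let $T^{-r}$ be the set of centers of the open discs of radius $r$ contained in $T$, and let $T_r$ be the union of these discs. Let $r_*>0$ solve $|T^{-r}|=\pi r^2$. By [17], $1/r_*$ is the Cheeger constant of $T$, the least ratio of perimeter to area among its subsets, and $T_{r_*}$ is the Cheeger set, which attains it.

**Theorem 2.2.** *In Example 2.1, suppose $T$ is centrally symmetric. Then Theorem 2.1(b) applies at every $\kappa\ne1/r_*$, with*
$$A_\kappa=\emptyset\quad(\kappa<1/r_*),\qquad A_\kappa=T_{1/\kappa}\quad(\kappa>1/r_*).$$

For the unit square the threshold is $\kappa=2+\sqrt\pi$. Matching the capacity to the entropy of the whole image would give $\kappa=4$.

Throughout, $C,c$ are positive constants independent of $n$ and $\lambda$. We use two elementary bounds, for $x\in T$, unit vectors $u$ and Borel $A\subset T$:
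$$\mu\{f:|f(x)|\le a,\ |u\cdot\nabla f(x)|\le b\}\le Cab,\tag{2.2}$$
$$\int\operatorname{length}(Z_f\cap A)\,\mu(df)\le C|A|.\tag{2.3}$$
Both follow by comparison with Lebesgue measure on the unit ball of $V$. In (2.2) the two linear functionals are independent, uniformly in $x$ and $u$. For (2.3), integrate first over the constant term of $f$ and use the coarea formula.

## 3 Dynamics of the Posterior

We regard $\lambda$ as time. Curves arrive one by one, and each reverses the data on one of its sides.

The variables $\omega(x)Y_x$ are independent $N(1,\sigma^2)$, independent of $\omega$. Thus the *design* $(X,(|Y_x|))$ is independent of $\omega$. Let $y=(\operatorname{sgn}Y_x)_{x\in X}$, and let $p>0$ be its law given the design. Write $y^f=(y_x\operatorname{sgn}f(x))_{x\in X}$ and $p^f(y)=p(y^f)$. The maps $y\mapsto y^f$ are commuting involutions, and
$$\partial_\lambda p=\int(p^f-p)\,\mu(df).$$
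By the Mecke formula for Poisson processes, for disjoint $S_1,\dots,S_k\subset S$,
$$\mathbb E\Big[\prod_i\Pi(S_i)\,\Big|\,\mathcal D\Big]=\lambda^k\int_{S_1\times\dots\times S_k}\frac{p^{f_1\cdots f_k}(y)}{p(y)}\,d\mu^{\otimes k}.\tag{3.1}$$
So the posterior intensity of $\Pi$ is $\lambda q\mu$, where $q(f;y)=p^f(y)/p(y)$.

Let $H$ be the entropy of $p$, and put $W(n,\lambda)=\mathbb E[-\partial_\lambda^2H]$.

**Lemma 3.1.** *The function $\mathcal I$ is $C^1$ on $(0,\infty)^2$, and is nondecreasing and concave in each variable. Moreover $W\ge0$, and*
$$\partial_n\mathcal I=\int_T\mathbb E\varphi(m(x))\,dx,\qquad\partial_\lambda\mathcal I=\mathbb E\int q\log q\,d\mu,\tag{3.2}$$
$$\int_\lambda^\infty W(n,t)\,dt\le n|T|/\lambda,\tag{3.3}$$
$$\mathbb E\iint|q(f;y^g)-q(f;y)|\,\mu(df)\mu(dg)\le W+2\mu(S)\sqrt W.\tag{3.4}$$

*Proof.* A new site $x$ adds $\mathbb E\varphi(m(x))$ to the information. By Jensen's inequality this amount decreases as other sites are added. This gives the assertions about $n$.

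Next, $\mathcal I=\mathbb EH-n|T|(\log2-I_0)$. Differentiating $H$ and changing variables by the involutions gives
$$\partial_\lambda H=\int\sum_yp^f\log\frac{p^f}p\,\mu(df),\qquad-\partial_\lambda^2H=\iint\sum_y\Big(a\log\frac ab-a+b\Big)\mu(df)\mu(dg),$$
where $a=p^{fg}$ and $b=p^fp^g/p$. The last summand is at least $(\sqrt a-\sqrt b)^2$. Thus $H$ is nondecreasing and concave, with values in $[0,\#X\log2]$. Hence $0\le\partial_\lambda H\le\#X/\lambda$. This proves (3.3). By dominated convergence it also proves the rest of (3.2) and the $C^1$ property.

Substituting $y^g$ for $y$ shows that $\sum_yp\,|q(f;y^g)-q(f;y)|=\sum_y|a-b|$. Since $\sum_y a=1$,
$$\sum|a-b|\le\sum(\sqrt a-\sqrt b)^2+2\Big(\sum(\sqrt a-\sqrt b)^2\Big)^{1/2}.$$
Integration and the Cauchy–Schwarz inequality give (3.4). ∎

Fix $\gamma\in(0,1)$ and define the *diffuse part* of the posterior by
$$\nu=q\,1\{q\le\lambda^{D-1-\gamma}\}\,\mu .$$
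It accounts for the curves that the data have not located to a precision of roughly $1/\lambda$. We shall show that the color cannot be predicted where these curves pass.

Let $\mathcal G=\{(f,x)\in S_0\times T:\partial_1f(x)\ne0\}$. Fix a continuous $\chi:S\times\mathbb R^2\to[0,1]$ with compact support in $\mathcal G$. Fix $r>0$, let $e=(1,0)$, and for a measure $\rho$ on $S$ set
$$B_x=\{f:f(x)f(x+re/\lambda)<0\},\qquad a_r[\rho](x)=\lambda\int_{B_x}\chi(f,x)\,\rho(df).$$
There is a constant $L$ with $|f(x)|\le L/\lambda$ on $B_x$. Hence $\lambda\mu(B_x)\le C$. In this section constants may depend on $\gamma,\chi,r$. Convergence *in measure* refers to $\mathbb P\otimes dx$, with $x\in T$.

We first control nearly tangent pairs of curves. Let $J_{fg}=|\det(\nabla f,\nabla g)|$ and
$$w_\theta(f,g)=\lambda\int\chi(g,x)\,1\{f,g\in B_x,\ J_{fg}(x)\le\theta\}\,dx,\qquad\tau(\rho,\theta)=\sup_g\ \lambda\int w_\theta(f,g)\,\rho(df).$$

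**Lemma 3.2.** *For any choice of $n=n(\lambda)$ and every $\theta>0$,*
$$\limsup_{\lambda\to\infty}\big(\tau(\mu,\theta)+\mathbb E\tau(\nu,\theta)\big)\le C\theta,$$
*with $C$ independent of $\theta$.*

*Proof.* Let $U\subset\mathcal G$ be a compact neighborhood of the support of $\chi$, and put
$$\tilde w(f,g)=\lambda\,\big|\{x:(g,x)\in U,\ |f(x)|\le 2L/\lambda,\ |g(x)|\le2L/\lambda,\ J_{fg}(x)\le2\theta\}\big|.$$
Take a $\lambda^{-2}$-net $\mathcal N\subset S$ of size $O(\lambda^{2D})$. For large $\lambda$, each $w_\theta(\cdot,g)$ is bounded by $\tilde w(\cdot,g')$ for some $g'\in\mathcal N$.

On $U$ we have $|\partial_1g|\ge c$. So the set $\{x:(g,x)\in U,\ |g(x)|\le2L/\lambda\}$ meets each horizontal line in length at most $C/\lambda$. Together with (2.2), this gives
$$\tilde w\le C,\qquad\lambda\int\tilde w(f,g)\,\mu(df)\le C\theta.\tag{3.5}$$
This proves the assertion for $\mu$.

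Let $t$ be the distance in $V$ from $f$ to $\mathbb Rg$. The Appendix shows that for some $\beta>0$,
$$\tilde w(f,g)\le C(\lambda t)^{-\beta}.\tag{3.6}$$
Put $t_0=\lambda^{-1+\gamma/(2D)}$. The curves with $t\le t_0$ contribute at most $C\lambda\cdot\lambda^{D-1-\gamma}t_0^D=C\lambda^{-\gamma/2}$ to $\lambda\int\tilde w\,d\nu$.

By (3.1), the other curves contribute at most $\mathbb E[\Sigma_g\mid\mathcal D]$, where $\Sigma_g$ is the sum of $\tilde w(f,g)$ over $f\in\Pi$ with $t>t_0$. Each term is at most $\eta=C\lambda^{-\beta\gamma/(2D)}$. The exponential formula for Poisson sums and (3.5) give $\mathbb Ee^{\Sigma_g/\eta}\le e^{C\theta/\eta}$. Therefore
$$\mathbb E\max_{g\in\mathcal N}\Sigma_g\le\eta\log\#\mathcal N+C\theta=C\theta+o(1).\qquad∎$$

The next lemma says that the density of diffuse curves has no small-scale oscillations in the plane.

**Lemma 3.3.** *Along a sequence $\lambda\to\infty$, let $\nu_\lambda$ have the law of $\nu$ and converge weakly, almost surely, to $\bar\nu\le\mu$. Let $v$ be the density of the measure*
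$$A\mapsto\int\bar\nu(df)\int_{Z_f\cap A}\chi(f,x)\,|dx_2|,$$
*which exists by (2.3). Then $a_r[\nu_\lambda]\to rv$ in measure.*

*Proof.* With $\delta=\nu_\lambda-\bar\nu$,
$$\int(a_r[\nu_\lambda]-a_r[\bar\nu])^2dx=\iint\Big(\lambda^2\int\chi(f,x)\chi(g,x)1\{f,g\in B_x\}\,dx\Big)\delta(df)\delta(dg).$$
Choose a continuous $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\theta/2]$ and to $1$ on $[\theta,\infty)$. Split the inner integral using $\psi(J_{fg})$ and $1-\psi(J_{fg})$. The second part contributes at most
$$(\nu_\lambda+\mu)(S)\,\big(\tau(\nu_\lambda,\theta)+\tau(\mu,\theta)\big).$$

Call the kernel of the first part $k_\lambda$. We claim that $(f_\lambda,g_\lambda)\to(f,g)$ implies
$$k_\lambda(f_\lambda,g_\lambda)\to r^2\sum_{z\in Z_f\cap Z_g,\ J_{fg}(z)>0}\chi(f,z)\chi(g,z)\,\psi(J_{fg}(z))\,\frac{|\partial_1f(z)\,\partial_1g(z)|}{J_{fg}(z)} .$$
Indeed, the integrand is supported near the finitely many transversal intersections $z$. Near each of these, $f_\lambda$ and $g_\lambda$ have one common zero $z_\lambda\to z$, and the support lies within $C/\lambda$ of it. Under the substitution $x=z_\lambda+u/\lambda$, the set $\{f_\lambda,g_\lambda\in B_x\}$ converges to a parallelogram of area $r^2|\partial_1f\,\partial_1g|/J_{fg}$. This proves the claim.

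It follows that $k_\lambda$ converges uniformly to a continuous kernel. Its integral against $\delta\otimes\delta$ therefore tends to zero. By Lemma 3.2, on letting $\theta\to0$, we get $a_r[\nu_\lambda]-a_r[\bar\nu]\to0$ in measure.

Finally, let $\lambda$ be large. If $\chi(f,\cdot)$ is nonzero somewhere on the segment from $x$ to $x+re/\lambda$, then $f$ is strictly monotone on that segment. The uniform continuity of $\chi$ gives, for almost every $x$,
$$a_r[\bar\nu](x)=\lambda\int_0^{r/\lambda}v(x+te)\,dt+o(1),$$
with a uniform error. The right side tends to $rv$ in $L^1$. ∎

We now come to the main step. When $W$ is small, the diffuse curves destroy correlation across a short segment at least as fast as a Poisson process would.

**Lemma 3.4.** *Let $M_r(x)=\mathbb E[\omega(x)\omega(x+re/\lambda)\mid\mathcal D]$. If $\lambda\to\infty$ and $W(n,\lambda)\to0$, then*
$$\big(|M_r|-e^{-2a_r[\nu]}\big)_+\to0\quad\text{in measure.}$$

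*Proof.* Fix $K\ge2$. For $1\le k\le K$, let $B_x^k$ consist of the $f\in B_x$ with $|\nabla f(x)|\ge1/K$ whose gradient direction at $x$, modulo $\pi$, lies in
$$[\pi(k-1)/K,\ \pi k/K-\pi/K^2].$$
Let $N_k=\Pi(B_x^k)$, and let $N_0$ count the remaining curves of $\Pi$ in $B_x$. These are independent Poisson variables. By (2.2) each has mean at most $C/K$. Write $\bar N_k=\bar N_k(y)=\mathbb E[N_k\mid\mathcal D]$. Sums and products below are over $k\ge1$.

*Step 1: replacing the parity.* We have $\omega(x)\omega(x+re/\lambda)=(-1)^{\Pi(B_x)}$. This equals $\prod(1-2N_k)$ unless $N_0>0$ or some $N_k\ge2$, an event of probability $O(1/K)$. Also
$$\mathbb E\prod(1-2N_k)^2=\prod\big(1+4(\mathbb EN_k)^2\big)\le C.$$
Hence
$$\mathbb E\Big|M_r-\mathbb E\Big[\prod(1-2N_k)\,\Big|\,\mathcal D\Big]\Big|\le CK^{-1/2}.\tag{3.7}$$

*Step 2: inserting one curve.* For $j\ne k$ put
$$G_{jk}(y)=\lambda\int_{B_x^j}|\bar N_k(y^g)-\bar N_k(y)|\,\mu(dg).$$
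Fix $f,g$ and consider the set $\{x:f\in B_x^k,\ g\in B_x^j\}$. On it, the map $x\mapsto(f(x),g(x))$ has Jacobian at least $c_K$ and takes values in $[-L/\lambda,L/\lambda]^2$. By Bézout's theorem it is at most $d^2$-to-one there. So the set has area at most $C_K\lambda^{-2}$.

Since $\bar N_k=\lambda\int_{B_x^k}q\,d\mu$, (3.4) now gives $\mathbb E\int_TG_{jk}\,dx\to0$. By (3.1),
$$\lambda\int_{B_x^j}\mathbb E\bar N_k(y^g)^4\,\mu(dg)=\mathbb E[N_j\bar N_k^4]\le C .$$
Thus $G_{jk}$ is bounded in $L^4$, and so $G_{jk}\to0$ in $L^2(\mathbb P\otimes dx)$.

*Step 3: factorization.* For $\Lambda\subset\{1,\dots,K\}\setminus\{k\}$, write $N_\Lambda=\prod_{j\in\Lambda}N_j$, and let $\mathbf g$ range over $\prod_{j\in\Lambda}B_x^j$. By (3.1),
$$\mathbb E[N_kN_\Lambda\mid\mathcal D]-\bar N_k\,\mathbb E[N_\Lambda\mid\mathcal D]=\lambda^{\#\Lambda}\int\frac{p^{\mathbf g}(y)}{p(y)}\big(\bar N_k(y^{\mathbf g})-\bar N_k(y)\big)\,d\mu^{\otimes\Lambda}.$$
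Take the mean absolute value and substitute $y^{\mathbf g}$ for $y$. Then insert the curves of $\mathbf g$ one at a time and use (3.1) again. The resulting bound is
$$\lambda^{\#\Lambda}\int\mathbb E|\bar N_k(y^{\mathbf g})-\bar N_k(y)|\,d\mu^{\otimes\Lambda}\le C_K\sum_{j\in\Lambda}\mathbb E\big[N_{\{i\in\Lambda:\,i<j\}}\,G_{jk}\big].$$
Its integral over $x$ tends to zero by Step 2. By induction, $\mathbb E[N_\Lambda\mid\mathcal D]-\prod_{j\in\Lambda}\bar N_j\to0$ in measure for every $\Lambda$. Hence
$$\mathbb E\Big[\prod(1-2N_k)\,\Big|\,\mathcal D\Big]-\prod(1-2\bar N_k)\to0\quad\text{in measure.}\tag{3.8}$$

*Step 4: bounding the product.* Let $b_k=\lambda\int_{B_x^k}\chi(f,x)\,\nu(df)$. Then $b_k\le\bar N_k$ and $\sum b_k\ge a_r[\nu]-\bar N_0$. For $s\ge0$,
$$|1-2s|\le\exp\big(-2s\,1\{s\le\tfrac12\}+2(s-1)_+\big).$$
Therefore $|\prod(1-2\bar N_k)|\le\exp(-2a_r[\nu]+2\mathcal E)$, where
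$$\mathcal E=\bar N_0+\sum(\bar N_k-1)_++\sum b_k1\{\bar N_k>\tfrac12\}.$$
The first two terms have mean $O(1/K)$, by Jensen's inequality. The third is at most $(\sum b_k^2)^{1/2}(2\sum\bar N_k)^{1/2}$. Two curves in the same $B_x^k$ have $J_{fg}(x)\le C/K$, so
$$\int_T\sum b_k^2\,dx\le\nu(S)\,\tau(\nu,C/K).$$
Both $\nu(S)$ and $\sum\bar N_k$ have bounded mean. By Lemma 3.2, $\mathcal E\to0$ in measure when first $\lambda\to\infty$ and then $K\to\infty$. Together with (3.7) and (3.8), this proves the lemma. ∎

## 4 The Recoverable Region

We first show that the two derivatives of $\mathcal I$ cannot both be small.

**Lemma 4.1.** *Along any sequence with $\lambda\to\infty$ and $W(n,\lambda)\to0$, and for every $\kappa>0$,*
$$\liminf\Big(\frac{\kappa\,\partial_n\mathcal I}{I_0}+\frac{\partial_\lambda\mathcal I}{\log\lambda}\Big)\ge\Phi(\kappa).$$

*Proof.* Since $\mathbb Eq=1$ and $q\log q\ge-1$, (3.2) bounds the expression below by
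$$\mathbb E\Big[\kappa\int_T(1-|m|)\,dx+(D-1-\gamma)\big(\mu(S)-\nu(S)\big)\Big]-o(1).\tag{4.1}$$
Now $\nu\le\mathbb E[\Pi/\lambda\mid\mathcal D]$, so $\nu(S)$ is bounded in $L^2$. Pass to a subsequence realizing the lower limit. By tightness and Skorokhod's representation, we may assume that almost surely $\nu\to\bar\nu$ weakly and $|m|\to\bar u$ weak-$*$ in $L^\infty(T)$. The law of large numbers for $\Pi$ gives $\bar\nu\le\mu$.

Fix an integer $R$ and put $x_j=x+je/\lambda$ for $1\le j\le R$. On the original probability space, apply the conditional Jensen inequality to $R^{-1}\sum_j\operatorname{sgn}(m(x_j))\,\omega(x_j)$. This gives
$$\Big(\frac1R\sum_j|m(x_j)|\Big)^2\le\frac1{R^2}\sum_{i,j}\big|\mathbb E[\omega(x_i)\omega(x_j)\mid\mathcal D]\big|.$$
By Lemma 3.4, the term with $i<j$ is at most $\exp(-2a_{j-i}[\nu](x_i))$, up to an error vanishing in measure. The resulting inequality involves only $(\nu,|m|)$, so it carries over to the new space.

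There Lemma 3.3 gives $a_{j-i}[\nu](x_i)\to(j-i)v(x)$ in measure. The average on the left converges weak-$*$ to $\bar u$. Taking square roots and passing to the limit,
$$\bar u(x)\le\Big(\frac1{R^2}\sum_{i,j}e^{-2|i-j|v(x)}\Big)^{1/2}\quad\text{a.e.}$$
Letting $R\to\infty$ shows that $v=0$ a.e. on $A=\{\bar u>0\}$.

Apply this to countably many $\chi$ whose positivity sets exhaust $\mathcal G$. For $\mu$-almost every $f$, Bézout's theorem shows that $\partial_1f$ has finitely many zeros on $Z_f$. The definition of $v$ therefore gives $\bar\nu[A]=0$. Thus
$$\mu(S)-\bar\nu(S)\ge\mu[A],\qquad\int_T(1-\bar u)\,dx\ge|T\setminus A|.$$
So the limit of (4.1) is at least $(1-\gamma)\Phi(\kappa)$. Let $\gamma\to0$. ∎

Call $A$ *elementary* if it is the intersection of $T$ with a finite union of closed squares. Let $A^*\supset[A]$ be the set of curves meeting one of these squares.

**Lemma 4.2.** *(a) For Borel $A\subset T$ and $\eta>0$, there is an elementary $A_1$ with $|A\triangle A_1|\le\eta$ and $\mu(A_1^*)\le\mu[A]+\eta$.*

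*(b) Let $A$ be elementary and $n$ as in Theorem 2.1. Sites of intensity $n$ on $T\setminus A$ and at most $2n$ on $A$ yield information at most*
$$\big((D-1)\mu(A^*)+\kappa|T\setminus A|+o(1)\big)\lambda\log\lambda .$$

*Proof.* (a) Choose a compact $K\subset A$, consisting of density points of $A$, with $|A\setminus K|$ small. For nonconstant $g\in V$, let $E$ be the set of $t$ for which $\{g=t\}\cap A$ has positive length. By the coarea formula, $A\setminus g^{-1}(E)$ is null. Hence $g(x)$ is a density point of $E$ whenever $x\in K$ and $\nabla g(x)\ne0$. By the theorems of Lebesgue and Sard, $g(K)\setminus E$ is null.

By Fubini's theorem, almost every curve meeting $K$ thus belongs to $[A]$. Cover $K$ by the dyadic squares of a given size that meet it. As the size decreases, their union decreases to $K$, and the set of curves meeting them decreases to the set of curves meeting $K$.

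(b) The sites outside $A$ contribute at most $nI_0|T\setminus A|$. The $N$ sites in $A$ contribute at most the entropy of their true colors given their positions. These colors are determined by one sign for each square, the number $k=\Pi(A^*)$, and the unordered list of sign patterns of these $k$ curves.

There are at most $M=2(N+1)^D$ patterns, since they correspond to regions of an arrangement of $N$ hyperplanes through the origin of $V$. The number of lists is at most $(e(1+M/k))^k$. The logarithm of this bound is jointly concave in $(k,M)$. Also $\mathbb Ek=\lambda\mu(A^*)$ and $\mathbb EM=O(\lambda^D\log^D\lambda)$. The entropy of $k$ is $O(\log\lambda)$, so Jensen's inequality gives the claim. ∎

*Proof of Theorem 2.1.* (a) The upper bound is Lemma 4.2. For the lower bound fix $\eta\in(0,1)$. For $s\in[1-\eta,1]$,
$$\mathcal I(n,\lambda)\ge\mathcal I(n,s\lambda)\ge\int_\eta^1\big(n\,\partial_n\mathcal I+s\lambda\,\partial_\lambda\mathcal I\big)(tn,ts\lambda)\,dt .$$
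By (3.3), the integral of $W(tn,ts\lambda)$ over these $(s,t)$ is $O(\log\lambda/\lambda)$. So $W\le\lambda^{-1/2}$ outside a set of vanishing measure. Lemma 4.1 holds along every sequence, hence uniformly outside that set. There the integrand is at least $((1-\eta)\Phi(\kappa)-o(1))\lambda\log\lambda$. Elsewhere it is nonnegative. Average over $s$ and let $\eta\to0$.

(b) Let $R_n(x)=\mathbb E\varphi(m(x))/I_0\in[0,1]$, computed at intensity $n$. Write $o_\eta$ for a quantity that vanishes when first $\lambda\to\infty$ and then $\eta\to0$. By (a), (3.2), concavity and the differentiability of $\Phi$ at $\kappa$,
$$\int_TR_n\to\Phi'(\kappa),\qquad\int_T\big(R_n-R_{(1+\eta)n}\big)=o_\eta.\tag{4.2}$$
The second integrand is nonnegative.

Call an elementary set $A$ *$\eta$-optimal* if $(D-1)\mu(A^*)+\kappa|T\setminus A|\le\Phi(\kappa)+\eta^2$. Such sets exist by Lemma 4.2(a). For any of them,
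$$\Phi(\kappa\pm\eta)\le\Phi(\kappa)+\eta^2\pm\eta|T\setminus A|,$$
so $|T\setminus A|=\Phi'(\kappa)+o_\eta$.

Raise the intensity on $A$ to $(1+\eta)n$. This adds information at least $\eta nI_0\int_AR_{(1+\eta)n}$. By (a) and Lemma 4.2(b), it adds at most $(\eta^2+o(1))\lambda\log\lambda$. Hence $\int_AR_{(1+\eta)n}=o_\eta$, and (4.2) gives
$$\int_AR_n=o_\eta,\qquad\int_{T\setminus A}(1-R_n)=o_\eta .$$
The properties of $\varphi$ now imply $\mathbb E\int_T||m|-1_A|=o_\eta$. The bound on the upper limit in $\lambda$ does not depend on the choice of $A$.

By the triangle inequality, the indicators of $\eta$-optimal sets converge in $L^1$ as $\eta\to0$. Their limit $1_{A_\kappa}$ has the stated property. By (2.3) and Fatou's lemma, $\mu[\cdot]$ is lower semicontinuous under this convergence, so $A_\kappa$ is a minimizer. By Lemma 4.2(a) every minimizer is a limit of $\eta$-optimal sets, which gives uniqueness. ∎

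For Theorem 2.2 we must exclude disconnected competitors, for which $\mu[A]$ can be much smaller than the perimeter. We use the Brascamp–Lieb–Luttinger inequality [18] in the following form. For finitely many vectors $u_i$ and sets $E_i\subset\mathbb R$ of finite measure, the area of $\bigcap_i\{x:x\cdot u_i\in E_i\}$ does not decrease when each $E_i$ is replaced by the centered interval of equal measure.

*Proof of Theorem 2.2.* Center $T$ at the origin and let $A\subset T$. Let $E_\alpha$ be the set of $p$ for which $\{x\cdot u_\alpha=p\}$ meets $A$ in positive length, and let $w(\alpha)$ be its measure. Then $\mu[A]=\int_0^\pi w$. Put
$$K=\bigcap_\alpha\{x:|x\cdot u_\alpha|\le w(\alpha)/2\}.$$
Countably many $\alpha$ suffice in this intersection. For each of them, $x\cdot u_\alpha\in E_\alpha$ for almost every $x\in A$. The inequality above gives $|A|\le|K|$. The widths of $K$ are at most $w$, so $\operatorname{per}K\le\mu[A]$. Since $w$ is at most the width of the symmetric set $T$, we have $K\subset\bar T$. Thus it suffices to consider convex sets in (2.1).

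With $r=1/\kappa$, we must maximize $|K|-r\operatorname{per}K$. For $s$ up to the inradius of $K$,
$$|K|=|K^{-s}|+\int_0^s\operatorname{per}K^{-t}\,dt,\qquad\operatorname{per}K^{-t}\le\operatorname{per}K-2\pi t .$$
Take $s$ to be the smaller of $r$ and the inradius. We obtain
$$|K|-r\operatorname{per}K\le\big(|T^{-r}|-\pi r^2\big)_+ .$$
Equality holds for $\emptyset$ if $r\ge r_*$, and by Steiner's formula for $T_r$ if $r\le r_*$. The areas of the complements of these minimizers are supergradients of $\Phi$. They are continuous in $\kappa$ away from $1/r_*$, so $\Phi$ is differentiable there. ∎

## 5 Reconstruction in Polynomial Time

This section concerns Example 2.1, in any bounded open convex $T$. The first result uses a form of the Hough transform [19], applied to close pairs of sites.

**Theorem 5.1.** *If $n\ge\lambda^{3/2}\log^4\lambda$, there is an estimate $\hat\omega$, computable in time polynomial in $\lambda$ and $\#X$, with $\mathbb E\int_T|\hat\omega-\omega|\to0$.*

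*Proof.* By thinning, assume $n=\lambda^{3/2}\log^4\lambda$. Put
$$h=\frac1{\lambda\log^2\lambda},\qquad t_1=\frac1{\lambda\sqrt{\log\lambda}},\qquad\delta=\frac1{\log\log\lambda}.$$
The distance between lines with equations $f,g\in S$ is $\min\|f\pm g\|$. By first moment and Poisson tail bounds, the following hold with probability tending to one:

(i) Distinct lines of $\Pi$ are more than $2t_1$ apart.

(ii) Every ball of radius $t$ contains at most $C(1+\lambda t^2)\log\lambda$ of them.

Condition on such a $\Pi$. Split the sites at random into five groups. Assign to the first four the square grids of side $h$ with offsets in $\{0,h/2\}^2$, keeping only squares inside $T$. A square contains exactly two sites of its group with probability $\varpi\asymp1/\lambda$. For a line $\ell$, let $\Sigma(\ell)$ be the sum of $\operatorname{sgn}(Y_xY_{x'})$ over all such pairs that $\ell$ separates.

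Let $G(\ell)$ be the sum, over all squares, of the probability that $\ell$ separates two uniform points of the square. Every point lies in the concentric half-size square of some grid square. So $G(\ell)\ge c\delta/h$ if $\ell$ meets $T^{-\delta}$.

Two lines at distance $t$ pass through at most $C/t$ common squares. By (i) and (ii), the lines of $\Pi$ other than the one nearest to $\ell$ share with $\ell$ a total of $O(\lambda\log^{3/2}\lambda)=o(G)$ squares. If the nearest line is at distance at least $h\log\lambda$, it too shares $o(G)$ squares. If it is within $h/\log\lambda$, it separates all but a fraction $o(1)$ of the pairs counted in $G$. Hence
$$\mathbb E[\Sigma(\ell)\mid\Pi]=\pm(c_\sigma+o(1))\,\varpi G(\ell),\qquad c_\sigma=\big(\mathbb E\operatorname{sgn}(1+\sigma G_x)\big)^2,$$
with the plus sign in the first case and the minus sign in the second. Different squares contribute independently. By Bernstein's inequality, $\Sigma(\ell)$ has the wrong sign with probability at most $\exp(-c\delta\log^2\lambda)$.

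Evaluate $\Sigma$ on an $(h/\log\lambda)$-net, of polynomial size, of the lines meeting $T^{-\delta}$. Among the lines with $\Sigma<0$, keep a maximal $t_1$-separated set. With probability tending to one, the kept lines lie within $h\log\lambda$ of distinct lines of $\Pi$, and every line of $\Pi$ meeting $T^{-\delta}$ is represented.

The two-coloring of the kept lines agrees with $\omega$ or with $-\omega$ on $T^{-\delta}$, outside an area $O(\Pi(S)\,h\log\lambda)$. This tends to zero in probability. A majority vote of the fifth group fixes the sign. ∎

To show that the exponent $3/2$ is not an accident of this algorithm, consider the *boundary test* at a given line $\ell$. A fair sign $\xi$ is drawn, and $\ell$ is added to $\Pi$ if $\xi=-1$. The task is to guess $\xi$ from the data.

**Remark 5.1.** Reconstruction solves this test. Suppose a $\pm1$-valued $\hat\omega$ has vanishing mean error on a convex open $U\subset T$. Choose $x$ uniformly among the points for which $x$ and $x'=x+re/\lambda$ lie in $U$ on opposite sides of $\ell$, and answer $\hat\omega(x)\hat\omega(x')$. The product of the true colors is $\xi$ except with probability at most $2r$.

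Let $E_x$ be the event that $\hat\omega$ errs at $x$ or $x'$. Weight its probability by $\lambda$ times the area of the admissible $x$, which has a positive limit for almost every $\ell$ meeting $U$. Integrating over $\ell$ gives $\int\lambda\mu(B_x)\mathbb P(E_x)\,dx$ when $\xi=1$. By the Mecke formula it gives $\int\mathbb E[\Pi(B_x)1_{E_x}]\,dx$ when $\xi=-1$. Both tend to zero. Since $r$ is arbitrary, the optimal test error tends to zero in $\mu$-measure on the lines meeting $U$.

So, in the setting of Theorem 2.2, order $\lambda\log\lambda$ observations suffice for the test at most lines meeting $A_\kappa$. Low-degree polynomials need far more.

**Theorem 5.2.** *Fix a line $\ell$ meeting $T$ and $\epsilon\in(0,1/2)$. Let $n\le\lambda^{3/2-\epsilon}$ and $\Delta=\lfloor\lambda^{\epsilon/7}\rfloor$. With probability tending to one over $X$, every polynomial $F$ of degree at most $\Delta$ in $(Y_x)$ satisfies*
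$$\big|\mathbb E[\xi F\mid X]\big|\le e^{-\Delta}\,\mathbb E[F^2\mid X]^{1/2}.$$
*The coefficients may depend arbitrarily on $X$ and $\ell$.*

*Proof.* Put $w=\Delta^4/\lambda$. The mean number of pairs of sites that lie on opposite sides of $\ell$ and within distance $w$ is $O(n^2w^3)=o(1)$. Fix $X$ with no such pair and with $N=\#X\le\lambda^2$. Let $s\in\{\pm1\}^X$ be the true colors in the test, and let $\omega$ be the image without $\ell$.

We claim that $|\mathbb E[\xi\prod_{x\in\Lambda}s_x]|\le e^{-2\Delta^2}$ for every $\Lambda\subset X$ with $\#\Lambda\le\Delta$. By averaging over $\xi$ and $\varepsilon_0$, the mean vanishes unless $\Lambda$ has an odd number of points on each side of $\ell$. In that case it equals
$$\mathbb E\prod_{x\in\Lambda}\omega(x)=\exp\big(-2\lambda\,\mu\{\text{lines splitting }\Lambda\text{ into two odd sets}\}\big).$$
Order $\Lambda$ by projection on $u_\alpha$, and pair the first point with the second, the third with the fourth, and so on. A line normal to $u_\alpha$ that passes between the two points of a pair splits $\Lambda$ oddly. Some pair straddles $\ell$, so its points are at least $w$ apart.

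Discard the directions within $\Delta^{-2}$ of a normal to a difference of two points of $\Lambda$. Directions of total measure at least $2$ remain. For these, the straddling pair has projections at least $w/(2\Delta^2)$ apart. The odd splits thus have measure at least $w/\Delta^2$, which proves the claim.

Let $\|\cdot\|$ be the $L^2$ norm for $N$ independent $N(0,\sigma^2)$ variables. Expand $F=\sum_{\mathbf k}c_{\mathbf k}H_{\mathbf k}$ in orthonormal Hermite polynomials. There are at most $(N+1)^\Delta$ terms, and $\mathbb E[H_{\mathbf k}(Y)\mid s]=(s/\sigma)^{\mathbf k}/\sqrt{\mathbf k!}$. The claim gives
$$|\mathbb E[\xi F]|\le e^{C\Delta\log\lambda-2\Delta^2}\|F\| .$$
On polynomials of degree at most $\Delta$, the operator $s\cdot\nabla$ has norm at most $\sqrt{N\Delta}/\sigma$. By Taylor's formula,
$$\|F\|\le(1+\sqrt{N\Delta}/\sigma)^\Delta\,\|F(s+\cdot)\|\quad\text{for every }s.$$
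Averaging over $s$ gives $\|F\|\le e^{C\Delta\log\lambda}\,\mathbb E[F^2]^{1/2}$. Since $\log\lambda=o(\Delta)$, the theorem follows. ∎

**Remark 5.2.** Low-degree bounds are a standard form of evidence for computational hardness [20]. Theorem 5.2 is not a lower bound against all polynomial-time algorithms.

## 6 Extensions to Fields with Corners

Consider the two-color Arak–Surgailis field with corner weight $b$ and crossing weight $1-b$ on $\lambda T$, rescaled to $T$. Denote it by $\omega'$.

**Theorem 6.1.** *If $b=o(1/\lambda)$, then Theorems 2.1 and 2.2 hold for $\omega'$, with the function $\Phi$ and the sets $A_\kappa$ of Example 2.1.*

*Proof.* Use the particle construction of [1], recalled in [3, Section 3]. The births at the boundary do not depend on $b$. Prolonging the initial edges of these particles across $T$ therefore gives a copy of the line mosaic $\omega$.

Corners arise from interior births, turns and annihilations, and each of these rates carries a factor $b$. The particles present at a fixed time form a Poisson system whose intensity does not depend on $b$. So the mean number of corners is $O(b\lambda^2)=o(\lambda)$. Every edge of $\omega'$ that is not a full chord ends at a corner. Thus the boundary of $\omega\omega'$ consists of $o(\lambda)$ segments on average.

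The value of $\omega\omega'$ at a site is determined by its value at a reference point and by the segments crossed on the straight path from that point. For one segment, the sites whose path crosses it are those in an intersection of three half-planes. This allows $O((\#X+1)^6)$ patterns. Hence the values of $\omega\omega'$ on $X$ have conditional entropy $o(\lambda\log\lambda)$, for any sampling intensity at most $2n$.

Observe both images with the same multiplicative noise, as in Section 3. Either sign vector is determined by the other and by the values of $\omega\omega'$. So the two mutual informations differ by $o(\lambda\log\lambda)$. This transfers Theorem 2.1(a) and Lemma 4.2(b) to $\omega'$. The proof of Theorem 2.1(b) otherwise uses only the formula for $\partial_n\mathcal I$ and its monotonicity, which hold for any prior. Theorem 2.2 follows as before. ∎

**Remark 6.1.** Nothing is claimed here for a fixed $b>0$, in particular for Arak's non-crossing field $b=1$, or for more than two colors. The explicit solution of (2.1) for curves, or for windows without central symmetry, is also left open.

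## Appendix

We prove (3.6). Write $f=ag+th$ with $h\in S$ and $h\perp g$. For large $\lambda$, every $x$ counted in $\tilde w(f,g)$ lies within horizontal distance $C/\lambda$ of a point $z\in Z_g$. Here $(g,z)$ belongs to a fixed compact set $U'\subset\mathcal G$, and $t|h(z)|=|f(z)|\le C/\lambda$. Each horizontal line contributes length at most $C/\lambda$. It therefore suffices to show that the heights $z_2$ of such points with $|h(z)|\le\eta$ have measure at most $C\eta^\beta$.

The triples $(g,z,h)$ with $(g,z)\in U'$, $g(z)=0$, $h\in S$ and $h\perp g$ form a compact set. For each of them, $Z_g$ is near $z$ an analytic graph over the $x_2$-axis. The restriction of $h$ to this graph is not identically zero. Otherwise, by Bézout's theorem, the irreducible polynomial $g$ would divide $h$. Since $g$ has maximal degree, $h$ would be a scalar multiple of $g$.

So some derivative of the restriction, of order $j\ge0$, is nonzero at $z$. It stays bounded away from zero for nearby triples. If $j=0$, the local sublevel set is empty for small $\eta$. If $j\ge1$, we use the sublevel set lemma [21]: when $|F^{(j)}|\ge c$ on an interval, the set $\{|F|\le\eta\}$ has measure at most $C_j(\eta/c)^{1/j}$. A finite cover of the set of triples gives (3.6). ∎

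## References

[1] T. Arak and D. Surgailis, Markov fields with polygonal realizations, *Probab. Theory Related Fields* 80 (1989).

[2] P. Clifford and R. D. Middleton, Reconstruction of polygonal images, *J. Appl. Statist.* 16 (1989).

[3] V. S. Borkar and S. K. Mitter, Stochastic processes that generate polygonal and related random fields, *IEEE Trans. Inform. Theory* 42 (1996).

[4] R. Kluszczyński, M. N. M. van Lieshout and T. Schreiber, Image segmentation by polygonal Markov fields, *Ann. Inst. Statist. Math.* 59 (2007).

[5] P. Switzer, A random set process in the plane with a Markovian property, *Ann. Math. Statist.* 36 (1965).

[6] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, 1993.

[7] G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, *Proc. COLT* (2019).

[8] J. Niles-Weed and I. Zadik, It was "all" for "nothing": sharp phase transitions for noiseless discrete channels, arXiv:2102.12422.

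[9] J. Gaudio, C. Guan, X. Niu and E. Wei, Exact label recovery in Euclidean random graphs, arXiv:2407.11163.

[10] A. El Alaoui and A. Montanari, On the computational tractability of statistical estimation on amenable graphs, arXiv:1904.03313.

[11] M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, *Phys. Rev. B* 68 (2003).

[12] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Information-theoretic thresholds from the cavity method, *Adv. Math.* 333 (2018).

[13] A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* 19 (2008).

[14] P. Caputo, P. Dai Pra and G. Posta, Convex entropy decay via the Bochner–Bakry–Emery approach, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

[15] C. Méasson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, *IEEE Trans. Inform. Theory* 54 (2008).

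[16] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* 99 (1977).

[17] B. Kawohl and T. Lachand-Robert, Characterization of Cheeger sets for convex subsets of the plane, *Pacific J. Math.* 225 (2006).

[18] H. J. Brascamp, E. H. Lieb and J. M. Luttinger, A general rearrangement inequality for multiple integrals, *J. Funct. Anal.* 17 (1974).

[19] R. O. Duda and P. E. Hart, Use of the Hough transformation to detect lines and curves in pictures, *Comm. ACM* 15 (1972).

[20] D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

[21] A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* 12 (1999).
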